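# Exponentially Many Traps in Non-Convex Phase Retrieval from STFT Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is usually estimated from the magnitude of its short-time Fourier transform (STFT) by a local method, such as the Griffin–Lim algorithm or gradient descent on the empirical risk. With enough Gaussian sensing vectors, such methods succeed from a random initial point. We prove that with STFT measurements they fail, for typical signals and noiseless data. Let the signal be complex white noise of length $N$. With probability $1-e^{-cN}$, the loss functions have $e^{cN}$ spurious local minima, and both algorithms keep a constant relative error forever. This holds even if they start from the true signal plus weak noise. The result covers every non-vanishing window with overlapping sections and hop at least two, and all sufficiently long standard windows with hop one. For the Griffin–Lim algorithm with a Gaussian window, the constants are also independent of the window's width and of the hop. At high redundancy the obstruction is topological: the iterates acquire a wrong winding number and cannot change it.

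## I. Introduction

Recovering a signal from its STFT magnitude is the basic inverse problem of ptychography, laser pulse characterization and audio synthesis from spectrograms. The STFT of $x\in\mathbb C^N$ with a real window $g$ is
$$
\operatorname{STFT}(x)[m,k]=\sum_{n=0}^{N-1}x[n]\,g[mL-n]\,e^{-2\pi jkn/N},
$$
where the hop $L$ divides $N$, $0\le m<N/L$, $0\le k<N$, and indices are taken modulo $N$. Almost every signal is determined by the magnitudes once adjacent windows overlap [2]. For $L=1$ there are explicit recovery formulas [1].

In practice the problem is solved by local methods, above all the Griffin–Lim algorithm [3]. Bendory, Eldar and Boumal [1] studied two others: minimizing the empirical risk (ER), and optimizing over the phases, which they call Non-Convex PhaseCut (NCPC). For real signals of constant modulus and a rectangular window of length $W$, they proved that the ER has a basin of attraction of relative radius $1/(8\sqrt NW^2)$. Their experiments with Gaussian signals indicated a constant relative radius. They identified this gap as the main obstacle to understanding the algorithms.

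For Gaussian sensing vectors, the global picture is favorable. With enough measurements the ER has no spurious local minima [4], and neither gradient descent [5] nor alternating projections [6] needs a special initialization. Coded diffraction patterns give a benign landscape after overparameterization [7]. For the STFT, the analyses concern local behavior and convergence to critical points [8], [9]. Stagnation has long been observed with Fourier data [10], [11] and has been attributed to phase vortices [12]. We know of no earlier theorem deciding whether these algorithms recover a typical signal from a random initial point.

This paper shows that they do not. We construct signal patterns, called *traps*, around which a wrong estimate persists whatever happens elsewhere. We then show that a typical signal contains a number of traps proportional to $N$.

Several of the ingredients have earlier sources. For $L\ge2$ we start from a discrete form of the ambiguity of Grohs and Liehr [13]. That ambiguity is absent for $L=1$. There we use the weak dependence of the data on the relative phase of separated components [14] to create a winding number. The resulting minima are analogous to twisted states of oscillator rings [15] and to permanent currents in superconductors [16]. The use of rare regions comes from the physics of disordered systems [17].

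Section II sets up the problem, Section III constructs traps, and Section IV describes the algorithms. The main results are stated in Section V and proved in Section VI. Section VII discusses their scope.

We write $\odot$ for the entrywise product and $\|z\|_I$ for the Euclidean norm of $z$ on a set $I$. We set $\operatorname{phase}(a)=a/|a|$ and $\operatorname{phase}(0)=0$. Gradients refer to the real inner product on $\mathbb C^N$. The positive constants $c,C$ may change from line to line.

## II. Problem Formulation

Let $X=\operatorname{STFT}(x)$. For $r=1,2$, define
$$
f_r(z)=\frac1N\sum_{m,k}\big(|\operatorname{STFT}(z)[m,k]|^r-|X[m,k]|^r\big)^2 .
$$
Thus $f_1$ is the amplitude loss and $f_2$ is the ER.

**Definition II.1.** The distance between two signals is $d(z,x)=\min_\theta\|z-e^{j\theta}x\|$. A local minimizer of $f_r$ is *spurious* if its loss is positive.

**Definition II.2.** A window is *non-vanishing of length $W$* if its support is exactly $\{0,\dots,W-1\}$. It is *$K$-regular* if, as a sequence on $\mathbb Z$,
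$$
\|g-g[\cdot-\ell]\|^2\le K\frac{|\ell|}{W}\|g\|^2\quad\text{for all }\ell .
$$

The rectangular window is 2-regular. Windows sampled from a fixed Lipschitz profile, such as the Hann, Hamming and truncated Gaussian windows, are $K$-regular with $K$ independent of $W$.

**Assumption A.** The window is non-vanishing of length $W$, and one of the following holds:

1. $2\le L<W$;
2. $L=1$, the window is $K$-regular, and $W\ge W_0(K)$.

The constant $W_0(K)$ is determined in Appendix B.

The signal and the initial point are drawn as
$$
x,x'\sim\mathcal{CN}(0,I_N)\ \text{independently},\qquad z_0=\rho x+\nu x', \tag{II.1}
$$
with fixed $\rho\in\mathbb R$ and $\nu>0$. The case $\rho=0$ is random initialization. The case $\rho=1$ with small $\nu$ is an accurate warm start.

## III. Uniqueness and Traps

In this section signals are finitely supported sequences on $\mathbb Z$, and the window is non-vanishing of length $W>L$. The $m$th *section* is $F_m=\{mL-W+1,\dots,mL\}$. Put $\zeta_m(\omega)=\sum_n\zeta[n]g[mL-n]e^{-j\omega n}$ and
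$$
\psi_r(\zeta;u)=\sum_m\int_0^{2\pi}\big(|\zeta_m|^r-|u_m|^r\big)^2\frac{d\omega}{2\pi}.
$$

We need a local form of the uniqueness result of [2].

**Lemma III.1.** For almost every $u\in\mathbb C^{F_m\cup F_{m+1}}$, any $\zeta$ with $|\zeta_m|=|u_m|$ and $|\zeta_{m+1}|=|u_{m+1}|$ equals $u$ on $F_m$ up to a phase.

*Proof:* See Appendix A. ∎

For a finite interval $I$, the function $\psi_r(\cdot\,;u)$ is coercive and locally Lipschitz on $\mathbb C^I$. Call a point *critical* if its Clarke subdifferential contains zero. We use two published results. Volumes of bounded semialgebraic sets, as functions of their parameters, are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [18]. A locally Lipschitz definable function has finitely many critical values [19]. Since $\psi_r$ is the area under a semialgebraic function on the circle, it has finitely many critical values.

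**Definition III.2.** A signal $u$ is a *trap* for $\psi_r$ on $I$ if $I$ contains all sections meeting its support, and there is a non-critical value $b>0$ with the following property. The set $\{\zeta\in\mathbb C^I:\psi_r(\zeta;u)\le b\}$ is the disjoint union of two compact sets $\mathcal K_0\ni u$ and $\mathcal K_1$, both invariant under global phase, and
$$
0<\min_{\mathcal K_1}\psi_r(\cdot\,;u)<b .
$$

**Lemma III.3.** Under Assumption A, there are signals $u,v$ with the following property. For every interval $I$ containing their supports, there is $b>\psi_r(v;u)$ such that $\{\psi_r(\cdot\,;u)\le b\}\subset\mathbb C^I$ splits into two disjoint compact phase-invariant sets, one containing $u$ and the other $v$.

*Proof:* The case $L=1$ is treated in Appendix B. For $L\ge2$, let $u[n]=g[n]$ if $L$ divides $n$ and $u[n]=jg[n]$ otherwise. Let $v=\bar u$. The sequence $v[n]g[mL-n]$ is the conjugate of $u[n]g[mL-n]$ reflected by $n\mapsto mL-n$. Hence $\psi_r(v;u)=0$.

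A section is determined by its Fourier magnitude up to a phase and finitely many choices. Samples $0$ and $1$ share a section, so $\operatorname{Im}(\zeta[0]\overline{\zeta[1]})$ takes finitely many values on the zero set of $\psi_r$. Its values at $u$ and $v$ differ. Choose an intermediate value that is not taken. On the corresponding level set, $\psi_r$ has a positive minimum, and any smaller $b>0$ works. ∎

**Proposition III.4.** Under Assumption A, for $r=1,2$, there is a trap for $\psi_r$ on every interval that contains a sufficiently large neighborhood of the origin.

*Proof:* Take $u,v$ from Lemma III.3. Let $I_0$ be an interval containing their supports with margin $2W$, and let $I$ contain $I_0$ with margin $W$. Fix $b'$ between $\psi_r(v;u)$ and $b$. Let $u'$ be a small generic perturbation of $u$ supported on $I_0$. The set $\{\psi_r(\cdot\,;u')\le b'\}$ lies in the original sublevel set and inherits its splitting. The points $u'$ and $v$ lie in different parts and have loss less than $b'$.

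Suppose $\psi_r(\zeta;u')=0$. By Lemma III.1, $\zeta$ equals $u'$ up to a phase on each section meeting the convex hull of the support of $u$. These phases agree because the sections overlap. Every other sample lies in a section of arbitrarily small energy. So $d(\zeta,u)$ is small and $\zeta\notin\mathcal K_1$. Finally, decrease $b'$ slightly to a non-critical value. ∎

## IV. Local Non-Convex Algorithms

The *Griffin–Lim algorithm*, associated with $r=1$, iterates
$$
z^+=\operatorname{STFT}^\dagger(|X|\odot U),\qquad U=\operatorname{phase}(\operatorname{STFT}(z)), \tag{IV.1}
$$
where $\dagger$ denotes the pseudo-inverse. *Gradient descent*, associated with $r=2$, iterates
$$
z^+=z-\mu\nabla f_2(z),\qquad 0<\mu\le\frac{\mu_0}{1+\|x\|_\infty^2+\|z\|_\infty^2}. \tag{IV.2}
$$
The step may be chosen anew at each iteration. The denominator is, up to a constant, the standard bound on the Hessian.

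Let $\|y\|_g^2=\|\operatorname{STFT}(y)\|_F^2/N$. In the cross term of $f_1(y)$, replace $|\operatorname{STFT}(y)|$ by $\operatorname{Re}(\bar U\odot\operatorname{STFT}(y))$. This gives a quadratic majorant that touches $f_1$ at $z$ and is minimized at the Griffin–Lim iterate. Hence
$$
f_1(y)\le f_1(z)+\|y-z^+\|_g^2-\|z-z^+\|_g^2\quad\text{for all }y. \tag{IV.3}
$$

NCPC minimizes $\Phi(U)=\min_y\||X|\odot U-\operatorname{STFT}(y)\|_F^2/N$ over arrays with unimodular entries.

**Lemma IV.1.**

1. If one of the two algorithms maps a nonempty closed set into its interior, then the set contains a local minimizer of the associated loss.
2. Distinct spurious local minimizers of $f_1$ give distinct non-global local optima of NCPC.

*Proof:* For the first claim, minimize the coercive loss over the set and apply one iteration, with a small step if $r=2$. The loss does not increase, so the result is an interior minimizer.

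For the second, let $z$ be a local minimizer and $U$ its phases, with any unimodular values at zeros. Inequality (IV.3) still holds and gives $z=\operatorname{STFT}^\dagger(|X|\odot U)$. For $U'$ near $U$,
$$
\Phi(U')\ge f_1\big(\operatorname{STFT}^\dagger(|X|\odot U')\big)\ge f_1(z)=\Phi(U)>0.\qquad∎
$$

## V. Theory

The first theorem concerns a fixed window and a long signal. In this setting the data determine $x$ almost surely, by Lemma III.1.

**Theorem V.1.** Suppose Assumption A holds. There are $c,\mu_0>0$, depending only on $g,L,\rho,\nu$, such that for all large $N$ the following hold under (II.1) with probability at least $1-e^{-cN}$.

1. Each of $f_1$ and $f_2$ has at least $e^{cN}$ spurious local minimizers at mutual distances at least $c$. NCPC has at least $e^{cN}$ non-global local optima.
2. The iterates of Griffin–Lim ($r=1$) and of gradient descent ($r=2$) satisfy
$$
f_r(z_t)\ge cN\quad\text{and}\quad d(z_t,x)\ge c\|x\|\qquad\text{for all }t\ge1 .
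$$

Since $f_r(0)$ is of order $N$, a fixed fraction of the data is never fitted. The next result shows that the relative radius of the basin of attraction is not even of order $1/\sqrt N$.

**Corollary V.2.** Suppose Assumption A holds and fix $R>0$. For suitable $c,\mu_0>0$ and large $N$, the following holds with probability at least $1-e^{-cN}$. For each algorithm there is an initial point within distance $R$ of $x$ from which $d(z_t,x)$ stays bounded away from zero.

For Gaussian windows, the width and the hop may also grow with $N$. Let
$$
\varphi(t)=2^{1/4}e^{-\pi t^2},\qquad g[n]=\sigma^{-1/2}\sum_{k\in\mathbb Z}\varphi\big((n+kN)/\sigma\big). \tag{V.1}
$$

**Theorem V.3.** There are $c,\sigma_0>0$, depending only on $\rho,\nu$, with the following property. Let $g$ be given by (V.1), with
$$
\sigma_0L\le\sigma\le N/\sigma_0 .
$$
Under (II.1), with probability at least $1-e^{-cN}$:

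1. The loss $f_1$ has at least $e^{cN}$ spurious local minimizers at mutual distances at least $c$. NCPC has at least $e^{cN}$ non-global local optima.
2. The Griffin–Lim iterates satisfy $f_1(z_t)\ge cf_1(0)$ and $d(z_t,x)\ge c\|x\|$ for all $t\ge1$.

In particular, the exponent does not deteriorate as the number of measurements grows to $N^2$.

## VI. Proofs

### A. Proof of Theorem V.1

Fix $r$ and write $\psi=\psi_r(\cdot\,;u)$. Choose $n_1<0<n_2$ far from the origin, each the first sample of a section. The union $J$ of the sections containing $n_1$ or $n_2$ consists of two intervals of length at least $W$. Let $I$ be the interval between them, and let $I^+$ be $I\cup J$ extended by $W$ on both sides. Take a trap $u$ on $I$, and $v\in\mathcal K_1$ with $\psi(v)<b$.

We shield the trap by silence if $r=1$ and by two tall spikes if $r=2$. Put $e=H(\delta_{n_1}+\delta_{n_2})$, with $H=0$ if $r=1$. Given $z$, let $h$ be $z$ minus a nearest point of the form $H(e^{j\theta_1}\delta_{n_1}+e^{j\theta_2}\delta_{n_2})$. With $w[n]=e^{-\kappa\operatorname{dist}(n,I^+)}$, define
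$$
\mathcal C_i=\Big\{z:\ z|_I\in\mathcal K_i,\ \ \|h\|_J\le\varepsilon,\ \ \sum_nw[n]|h[n]|^2\le S_0\Big\},\qquad i=0,1 .
$$
The last condition is omitted if $r=1$. We say that $x$ *contains the trap* if
$$
\|x-u-e\|_{I^+}\le\varepsilon',\qquad\sum_{n\notin I^+}\sqrt{w[n]}\,|x[n]|^2\le X_0. \tag{VI.1}
$$

**Lemma VI.1.** There is $\kappa>0$ with the following property. For every $X_0$, every small $\varepsilon$ and every large $S_0$, one can choose $H,\varepsilon',\mu_0$ such that, for large $N$ and under (VI.1), one iteration maps each $\mathcal C_i$ into its interior.

*Proof:* See Appendix C. ∎

Take $\varepsilon'\le\varepsilon$ small and $N$ large. For $z\in\mathcal C_1$, the sections meeting $I$ then contribute at least $\frac12\min_{\mathcal K_1}\psi$ to $f_r(z)$. Also, $\|z-e^{j\theta}x\|_I\ge\frac12\operatorname{dist}(\mathcal K_0,\mathcal K_1)$ for every $\theta$.

It remains to find many copies of the trap. Divide the indices into $\lfloor N/D\rfloor$ blocks of length $D$. In each block, place a translate of the construction by a multiple of $L$, at distance at least $D/3$ from the ends. Call the block *good* if:

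- on $I^+$, the vectors $x$ and $z_0$ are within $\varepsilon'$ of $u+e$ and $v+e$, respectively;
- the sum of $\sqrt w\,(|x|^2+|z_0|^2)$ over the rest of the block is at most $X_0-1$.

By Markov's inequality, $X_0$ can be fixed in terms of $\kappa,\rho,\nu$ so that the second event has probability at least $1/2$. The two events are independent, and $(x[n],z_0[n])$ has a positive density. So blocks are good independently, with probability at least some $p_0>0$ that does not depend on $D$.

With probability $1-e^{-cN}$, at least $p_0N/(4D)$ blocks are good and $\|x\|^2+\|z_0\|^2\le CN$. For each block, consider the same weighted sum over the indices outside it. These sums total at most $Ce^{-\kappa D/6}N$. For a large fixed $D$, at most $p_0N/(8D)$ of them exceed one.

Thus there are at least $cN$ blocks in which (VI.1) holds and, if $S_0$ was chosen large enough, $z_0\in\mathcal C_1$. By Lemma VI.1, all iterates stay in all these sets. Adding the local lower bounds proves the second claim.

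For the first claim, assign a label $0$ or $1$ to each of these blocks. Replace $x$ on the corresponding copies of $I$ by $u$ or $v$, according to the labels. The result lies in all the corresponding sets $\mathcal C_i$, provided
$$
S_0\ge X_0+1+(\|u\|_\infty^2+\|v\|_\infty^2)\sum_nw[n].
$$
By Lemma IV.1, the intersection of these sets contains a local minimizer. Different labelings give minimizers at distance at least $\operatorname{dist}(\mathcal K_0,\mathcal K_1)$. All of them, except possibly one, are spurious. ∎

### B. Proof of Corollary V.2

By homogeneity, a positive multiple of a trap is a trap. We may therefore assume $\|u-v\|+\varepsilon'\le R$. Choose one block in which (VI.1) holds, and start from $x$ with its entries on $I$ replaced by $v$. This point lies in $\mathcal C_1$, and so do all iterates. ∎

### C. Proof of Theorem V.3

We work in the Bargmann representation. Consider functions $p(w)=F(w)e^{-|w|^2/2}$ with $F$ entire, and integrate over $\mathbb C$ with respect to area divided by $\pi$. Let $\mathcal F$ and $\mathcal F_*$ be the spaces of such functions with finite norms
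$$
\|p\|^2=\int|p|^2,\qquad\|p\|_*^2=\int|p|^2e^{-|w|},
$$
respectively. The *atoms* $e_\lambda(w)=\exp(w\bar\lambda-|w|^2/2-|\lambda|^2/2)$ satisfy $|e_\lambda(w)|=e^{-|w-\lambda|^2/2}$ and $\langle p,e_\lambda\rangle=p(\lambda)$. Let $P$ be the orthogonal projection of $L^2$ onto $\mathcal F$. The continuous Griffin–Lim map for a signal $q\in\mathcal F$ is
$$
\mathcal Tp=P\big(|q|\operatorname{phase}(p)\big).
$$
By dominated convergence, it is continuous on $\mathcal F\setminus\{0\}$.

**Lemma VI.2.** There are a finite sum of atoms $q$ and disjoint nonempty closed phase-invariant sets $\mathcal O_\pm\subset\mathcal F\setminus\{0,q\}$ such that $\mathcal T$ maps each $\mathcal O_\pm$ into its interior.

*Proof:* See Appendix D. ∎

The operator $P|q|^{1/2}$ is Hilbert–Schmidt, so $\mathcal S=\{P(|q|U):|U|\le1\}$ is compact. Hence the sets $\mathcal K_\pm=\mathcal O_\pm\cap\mathcal S$ are compact and nonempty.

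Extend $z\in\mathbb C^N$ periodically. For $w=\sqrt\pi(t-j\omega)$, put
$$
\mathcal Bz(w)=e^{\pi jt\omega}\sigma^{-1/2}\sum_{n\in\mathbb Z}z[n]\varphi(t-n/\sigma)e^{-2\pi j\omega n/\sigma}.
$$
Completing the square shows that $\mathcal Bz\in\mathcal F_*$. Its modulus has periods $N/\sigma$ in $t$ and $\sigma$ in $\omega$. The integral of $|\mathcal Bz|^2$ over this torus is $\|z\|^2$.

Let $\Lambda$ be the lattice of points $(t,\omega)=(mL/\sigma,k\sigma/N)$, where $m,k\in\mathbb Z$. We lift an array $U$ to $\Lambda$ by $U(\lambda)=e^{\pi jt\omega}U[m,k]$. The lift of $\operatorname{STFT}(z)$ is then $\mathcal Bz|_\Lambda$. The sub-mean-value inequality gives
$$
\frac LN\sum_{\lambda\in\Lambda}|p(\lambda)|^2e^{-|\lambda|}\le C\|p\|_*^2. \tag{VI.2}
$$

**Lemma VI.3.** For every small $\varepsilon$ there are $\varepsilon',R,\sigma_0$ with the following property. Suppose $\|\mathcal Bx-q\|_*\le\varepsilon'$ and $\operatorname{dist}_*(p,\mathcal K_\pm)\le\varepsilon$. Let $U$ be an array with $|U|\le1$ whose lift equals $\operatorname{phase}(p)$ for $|\lambda|\le R$. Then $y=\operatorname{STFT}^\dagger(|X|\odot U)$ satisfies $\operatorname{dist}_*(\mathcal By,\mathcal K_\pm)\le\varepsilon/2$.

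*Proof:* See Appendix E. ∎

Suppose $\|\mathcal Bx-q\|_*\le\varepsilon'\le\varepsilon$. By the lemma, Griffin–Lim maps each of the sets
$$
\mathcal C_\pm=\{z:\operatorname{dist}_*(\mathcal Bz,\mathcal K_\pm)\le\varepsilon\}
$$
into its interior. Entire functions of equal modulus differ by a constant phase, so $|p|\not\equiv|q|$ for $p\in\mathcal K_\pm$. For small $\varepsilon$ and large $\sigma_0$, compactness and (VI.2) therefore give, for all $z\in\mathcal C_\pm$ and all $\theta$,
$$
\frac LN\sum_{\lambda\in\Lambda}\big(|\mathcal Bz(\lambda)|-|\mathcal Bx(\lambda)|\big)^2e^{-|\lambda|}\ge c,\qquad\|\mathcal B(z-e^{j\theta}x)\|_*\ge c. \tag{VI.3}
$$

Choose at least $cN$ points $a_i\in\Lambda$ that are $3R$-separated on the torus. Let $S_i$ be the time-frequency shift of $\mathbb C^N$ that moves $a_i$ to the origin. These shifts preserve the law (II.1), and the algorithm is equivariant under them. By separation,
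$$
\sum_i\|\mathcal BS_iz\|_*^2\le C\|z\|^2. \tag{VI.4}
$$

As $\sigma_0\to\infty$, the field $\mathcal Bx$ converges in law in $\mathcal F_*$ to
$$
e^{-|w|^2/2}\sum_{n\ge0}\xi_n\frac{w^n}{\sqrt{n!}},
$$
where the $\xi_n$ are independent standard complex Gaussians (compare [20]). Indeed, the covariances converge as Riemann sums. Tightness follows from Montel's theorem and the bound $\mathbb E\int|\mathcal Bx|^2e^{-|w|/2}\le C$. The support of the limit contains its Cameron–Martin space $\mathcal F$.

Fix $p_+\in\mathcal K_+$ and consider
$$
\sum_i\Big(1-\frac{\|\mathcal BS_ix-q\|_*+\|\mathcal BS_iz_0-p_+\|_*}{\varepsilon'}\Big)_+ .
$$
For large $\sigma_0$, its mean is at least $cN$. By (VI.4), it is a $C\sqrt N$-Lipschitz function of $(x,x')$. Gaussian concentration shows that, with probability $1-e^{-cN}$, at least $cN$ of its terms are positive.

For these indices, $S_iz_t\in\mathcal C_+$ for all $t$. Summing (VI.3) over them and using separation gives $Lf_1(z_t)\ge cN$ and $d(z_t,x)^2\ge cN$. Since $Lf_1(0)\le C\|x\|^2\le CN$ with probability $1-e^{-cN}$, the second claim follows.

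For the first claim, assign a sign to each of these indices. The discs of radius $R$ about the $a_i$ are disjoint. Hence one array $U$ can satisfy the hypothesis of Lemma VI.3 at all of them, with the assigned signs. The intersection of the corresponding sets $S_i^{-1}\mathcal C_\pm$ is thus nonempty, and it contains a local minimizer by Lemma IV.1. These minimizers are spurious by (VI.3). For small $\varepsilon$ they are separated, by (VI.4) and the disjointness of $\mathcal K_\pm$. ∎

## VII. Discussion

The benign geometry known for Gaussian sensing vectors does not carry over to the STFT. For long Gaussian signals, the gap noted in [1] cannot be closed by a better estimate of the basin: no ball of fixed radius about the signal lies in it. This is consistent with the basin theorem of [1], which concerns real signals of constant modulus.

The results are asymptotic. The constants come from rare events and compactness, so they do not predict the length at which failure becomes visible. The statements about iterates cover (IV.1) and (IV.2) under (II.1). They do not cover the spectral initialization of [1], trust-region steps or momentum, although the spurious minima are present for every method.

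Two questions remain open. One is whether the constants of Theorem V.1 can be made independent of $W$ for standard windows, as they are in Theorem V.3. The other is which irregular windows admit traps when $L=1$.

## Appendix

### A. Proof of Lemma III.1

Write the windowed entries of $u$ on $F_m$ as the coefficients of a polynomial $c_0+\dots+c_{W-1}s^{W-1}$. Generically $c_0c_{W-1}\ne0$ and the roots are simple. Up to a phase, the polynomial of $\zeta$ is obtained by replacing the factors $s-a$ by $\bar as-1$, for $a$ in some set $S$ of roots. Its leading coefficient has modulus $|c_{W-1}|\prod_{a\in S}|a|$.

The last sample of $F_m$ lies in $F_{m+1}$, and the first does not. So the data of $F_{m+1}$ confine this modulus to a finite set independent of $c_0$.

If $S\neq\emptyset$, then $\prod_{a\in S}a$ is locally holomorphic in $c_0$. It is not constant, because all roots tend to infinity under continuation to $c_0=\infty$. Its modulus therefore lies in the finite set only for a null set of $c_0$. Fubini's theorem completes the proof. ∎

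### B. Proof of Lemma III.3 for $L=1$

The signal $u$ consists of two tones that slowly separate and then approach again. The signal $v$ has one extra beat while they are apart.

Normalize $\|g\|=1$. Constants depend only on $K$. We choose, in this order, a small $\eta$, a large $R$, a large $W_0$, and then, given $W\ge W_0$, a large $T$. The level is $b=\eta^2W^r$.

Let $\Delta=\lfloor W/(4K)\rfloor$ and $\omega_0=1/(8W)$. Take a smooth $\Omega:\mathbb R\to[\omega_0,\pi]$ equal to $\pi$ on $[-1,1]$ and to $\omega_0$ outside $(-2,2)$. Let $\Psi'(t)=\omega_t=\Omega(t/T)$. Let $\theta$ rise linearly from $0$ to $2\pi$ on $[0,RW]$ and be constant on either side. For $|n|\le3T$, put
$$
u[n]=1+e^{j\Psi(n)},\qquad v[n]=1+e^{j\Psi(n)+j\theta(n)},
$$
and set both to zero elsewhere.

*Step 1: The extra beat is cheap.* Only $O(RW)$ sections differ. In each of them $u_m=G+G'$, where $|G(\omega)|=|\hat g(\omega)|$ and $|G'(\omega)|=|\hat g(\omega-\pi)|$. Moreover, $v_m$ is within $2\pi/R$ of $G+e^{j\theta(m)}G'$ in $L^2(d\omega/2\pi)$. Changing the relative phase changes the modulus by at most $2\min(|G|,|G'|)$, and
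$$
\int\min(|G|,|G'|)^2\frac{d\omega}{2\pi}\le\int|1-e^{j\omega}|^2|\hat g|^2\frac{d\omega}{2\pi}\le\frac KW .
$$
Hence $\psi_1(v;u)\le CW(1/R+R/W)$. Since $|u_m|,|v_m|\le2\sqrt W$, we also have $\psi_2(v;u)\le16W\psi_1(v;u)$. Thus $\psi_r(v;u)<b$.

*Step 2: Small loss controls smoothed correlations.* Let $\psi_r(\zeta;u)\le b$. As in [1], the Fourier coefficients of $|\zeta_m|^2$ are
$$
Y_\zeta[m,\ell]=\sum_nG_\ell[m-n]\,\zeta[n]\overline{\zeta[n+\ell]},\qquad G_\ell[n]=g[n]g[n-\ell].
$$
For $|\ell|\le2\Delta$, regularity gives $\sum G_\ell\ge3/4$, while $\sum|G_\ell|\le1$. So $|\hat G_\ell|\ge1/2$ on $[-2\omega_0,2\omega_0]$.

Let $k$ be a sequence with spectrum in this band and $\|k\|\le CW^{-1/2}$. Division in the Fourier domain gives a sequence $k_\ell$ with
$$
\sum_nk[n]\zeta[n]\overline{\zeta[n+\ell]}=\sum_mk_\ell[m]Y_\zeta[m,\ell],\qquad\|k_\ell\|\le\frac C{\sqrt W},\qquad\|k_\ell\|_\infty\le\frac CW .
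$$
Let $E_\ell$ be the largest difference between these sums for $\zeta$ and for $u$, over all such $k$. We claim that $\sum_{|\ell|\le2\Delta}E_\ell\le C\eta W$.

For $r=2$, this follows from Cauchy–Schwarz and $\psi_2=\sum|Y_\zeta-Y_u|^2$. For $r=1$, let $d_m^2$ be the loss of section $m$. Then $|Y_\zeta-Y_u|[m,\ell]\le4d_m+d_m^2$ and $\sum d_m^2\le\eta^2W$, so $E_\ell\le C\eta$.

Write $(p\star\zeta)[n]=\sum_sp[s]\zeta[n+s]$. Let $p,p'$ be filters supported in $[0,2\Delta]$ and bounded by $C/W$. In the expansion of the next sum, each lag has total weight at most $C/W$. Hence
$$
\sum_nk\,(p\star\zeta)\overline{(p'\star\zeta)}=\sum_nk\,(p\star u)\overline{(p'\star u)}+O(\eta). \tag{B.1}
$$

*Step 3: Counting beats.* For $\omega\in[\omega_0,\pi]$, the normalized Gram matrix of $1$ and $e^{j\omega s}$ on $0\le s<\Delta$ is uniformly invertible. The dual basis gives filters $p_\omega,p'_\omega$ whose responses to these two tones are $(1,0)$ and $(0,1)$. They are continuous in $\omega$ and bounded by $C/W$. For real $|t|\le2T$, put
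$$
\alpha_t=p_{\omega_t}\star\zeta,\qquad\beta_t[n]=e^{-j\Psi(t)-j\omega_t(n-t)}(p'_{\omega_t}\star\zeta)[n].
$$
For $\zeta=u$, both are bounded. As $T\to\infty$ they tend to $1$, uniformly for bounded $n-t$.

For $i=2,4$, fix a positive function $\kappa_i(t)\asymp(1+|t|)^{-i}$ with integral one and spectrum in $[-1/8,1/8]$. It is obtained by convolving $(1+|t|)^{-i}$ with a nonnegative band-limited Schwartz function. The weights $k_i[n]=W^{-1}\kappa_i((n-t)/W)$ sum to one and are admissible in (B.1). For large $T$ we get
$$
\sum_nk_4|\alpha_t|^2=1+O(\eta),\qquad\max_{0\le s\le\Delta}\sum_nk_2[n]\,|\alpha_t[n+s]-\alpha_t[n]|^2=O(\eta), \tag{B.2}
$$
and likewise for $\beta_t$. At $t=\pm2T$ we have $\omega_t=\omega_0$, so the modulated weight is admissible too. There, $\sum k_4\beta_t\bar\alpha_t=1+O(\eta)$.

The variance of $\alpha_t$ under $k_4$ is $O(\eta)$. To see this, divide $\mathbb Z$ into blocks of length $\lfloor\Delta/2\rfloor$, numbered from $t$. Let $D_i$ be the mean of $|\alpha_t[n]-\alpha_t[n']|^2$ over $n,n'$ in blocks $i$ and $i+1$. By (B.2), $\sum(1+|i|)^{-2}D_i=O(\eta)$. On block $i$, the mean square deviation from the average over block $0$ is at most
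$$
C(1+|i|)\sum_{|i'|\le|i|}D_{i'} .
$$
Summing with weights $(1+|i|)^{-4}$ proves the bound. The same argument applies to $\beta_t$.

It follows that
$$
\Gamma_\zeta(t)=\Big(\sum_nk_4\beta_t\Big)\overline{\Big(\sum_nk_4\alpha_t\Big)}
$$
has modulus $1+O(\eta)$ on $[-2T,2T]$, and equals $1+O(\eta)$ at both ends. It is continuous in $(t,\zeta)$ and invariant under global phase. Its winding number is therefore well defined and locally constant on the compact sublevel set.

Finally, as $T\to\infty$, we have $\Gamma_u=1+o(1)$ and $\Gamma_v(t)=e^{j\theta(t)}+O(1/R)+o(1)$. The winding numbers of $u$ and $v$ are thus $0$ and $1$. ∎

### C. Proof of Lemma VI.1

*Griffin–Lim.* Let $y$ be the result of one iteration with signal $u$, started from $z|_I$. It is supported in $I$. On $I\cup J$ we have $z^+=y+O(\varepsilon')$, whatever $z$ is outside $I$. Indeed, the relevant sections lie in $I^+$, and those on which $u$ is nonzero lie in $I$. In particular, $\|z^+\|_J<\varepsilon$ for small $\varepsilon'$.

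Suppose the claim fails along a sequence with $\varepsilon'\to0$ and $N\to\infty$. Pass to limits $z|_I\to\zeta\in\mathcal K_i$ and $z^+|_I\to\zeta^+$. Inequality (IV.3) for the signal $u$ gives
$$
\psi(\zeta')\le\psi(\zeta)+\|\zeta'-\zeta^+\|_g^2-\|\zeta-\zeta^+\|_g^2\quad\text{for all }\zeta'\in\mathbb C^I .
$$
So $\psi\le b$ on the segment from $\zeta$ to $\zeta^+$, and hence $\zeta^+\in\mathcal K_i$. If $\psi(\zeta^+)=b$, then $\zeta^+=\zeta$, and the inequality shows that $\zeta$ is critical. This is excluded by the choice of $b$. Hence $\zeta^+$ is an interior point of $\mathcal K_i$, a contradiction.

*Gradient descent.* Take $\varepsilon'\le\varepsilon\le1$ and $z\in\mathcal C_i$. Constants do not depend on $S_0$ or $H$ unless indicated. For large $N$, the $m$th term of $f_2$ is exactly $f^{(m)}=\int(|z_m|^2-|x_m|^2)^2\,d\omega/2\pi$. We have
$$
\langle\nabla f^{(m)},z\rangle\ge2\int\big(|z_m|^4-|x_m|^4\big)\frac{d\omega}{2\pi},\qquad\|\nabla f^{(m)}\|\le C\big(\|z\|_{F_m}^3+\|x\|_{F_m}^3\big).
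$$
Let $w_m=\max_{F_m}w$. For small $\kappa$, every section without a spike therefore satisfies
$$
\langle\nabla f^{(m)},w\odot h\rangle\ge w_m\big(c\|z\|_{F_m}^4-C\|x\|_{F_m}^4\big). \tag{C.1}
$$

Next consider the sections containing $n_1$. At $\delta_{n_1}$, the differential of their autocorrelations is injective on perturbations $h$ of their samples with $h[n_1]$ real. Indeed, the section starting at $n_1$ determines $h[n_1+\ell]$ for $0\le\ell<W$. Lag $\ell$ of the other sections then determines $h[n_1-\ell]$. The same holds at $n_2$. By Taylor expansion, phase invariance and homogeneity, for large $H$ and then small $\varepsilon'$,
$$
\sum_{m:\,F_m\cap\{n_1,n_2\}\ne\emptyset}\langle\nabla f^{(m)},h\rangle\ge cH^2\|h\|_J^2-1. \tag{C.2}
$$

The quantity $S=\sum w|h|^2$ is a squared weighted distance to a fixed set. Hence
$$
S^+\le S-2\mu\langle\nabla f_2,w\odot h\rangle+\mu^2\sum_n w\,|\nabla f_2|^2 .
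$$
By (IV.2), the last term is at most $C\mu\mu_0\sum_mw_m(\|z\|_{F_m}^4+\|x\|_{F_m}^4)$. It is absorbed by (C.1) and (C.2) when $\mu_0$ is small in terms of $H$. Over the sections without a spike, Cauchy–Schwarz gives $\sum w_m\|z\|_{F_m}^4\ge c(S-1)_+^2$, and (VI.1) gives $\sum w_m\|x\|_{F_m}^4\le C$. Thus
$$
S^+\le S-\mu\big(c(S-1)_+^2-C\big).
$$

Repeat this with the indicator of $J$ as the weight. The sections without a spike that meet $J$ have gradients bounded in terms of $S_0$. This gives
$$
\|h^+\|_J^2\le\|h\|_J^2-\mu\big(cH^2\|h\|_J^2-C(S_0)\big).
$$

Finally, the sections meeting $I$ lie in $I\cup J$ and contain no spike. So $\nabla f_2|_I=\nabla\psi(z|_I)+O(\varepsilon)$. For $\mu_0\le\varepsilon$,
$$
\psi(z^+|_I)\le\psi(z|_I)-\mu\big(\|\nabla\psi(z|_I)\|^2-C\varepsilon\big).
$$

Since $b$ is not critical, $\|\nabla\psi\|$ is bounded below near the level $b$. Choose $\varepsilon$ small, $S_0$ large, then $H$ large, and then $\varepsilon'$ and $\mu_0$ small. Each of the three constrained quantities strictly decreases within a fixed margin of its upper bound. Elsewhere it increases by less than that margin. The step on $I$ is also too short to pass between $\mathcal K_0$ and $\mathcal K_1$. Hence $z^+$ lies in the interior of $\mathcal C_i$. ∎

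### D. Proof of Lemma VI.2

We place atoms on a large polygon and show that their phases behave like a ring of coupled oscillators.

Let $M(\xi,\phi)=(2\cosh\xi+2\cos\phi)^{1/2}$, and let $M'$ be its derivative in $\phi$. Then $|M'|\le Ce^{-|\xi|/2}$. Suppressing $\xi$, define
$$
\tau(\beta)=\frac1{\sqrt\pi}\int_{\mathbb R}\int_0^{2\pi}\big(M(\phi+\beta)-M(\phi)\big)M'(\phi+\beta)\,\frac{d\phi}{2\pi}\,d\xi .
$$
This function is odd. Its derivative is the same integral with integrand $M'(\phi-\beta)M'(\phi)$, so it is continuous and positive at zero. Fix $n\ge6$ such that $\tau'>0$ on $[-3\pi/n,3\pi/n]$.

Let $\lambda_i$, $i\in\mathbb Z_n$, be the vertices of a regular polygon of side $D$. Put
$$
e_i=e_{\lambda_i},\qquad q=\sum_ie_i,\qquad\delta^2=e^{-D^2/4}/D .
$$
All limits are as $D\to\infty$. The Gram matrix of the atoms is $I+O(e^{-D^2/2})$.

Decompose $p=\sum c_ie_i+h^\perp$, with $h^\perp$ orthogonal to all the $e_i$. Put
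$$
\alpha_i=\arg c_i,\quad\tilde e_i=e^{j\alpha_i}e_i,\quad p_\alpha=\sum_i\tilde e_i,\quad h=p-p_\alpha,\quad\beta_i=\operatorname{Arg}(c_{i+1}/c_i).
$$
For a number $\eta=\eta(D)\to0$ chosen below, define
$$
\mathcal O_\pm=\Big\{p:\ \|h\|\le\eta\delta,\ \ \sum_i\beta_i=\pm2\pi,\ \ \sum_i\Big(\beta_i\mp\frac{2\pi}n\Big)^2\le\frac{\pi^2}{n^2}\Big\}.
$$
These sets are nonempty, closed, disjoint and phase-invariant, and they avoid $0$ and $q$.

Let $s=\sum_k|e_k|-\max_k|e_k|$ and $s_i=\sum_{k\ne i}\min(|e_i|,|e_k|)$. Gaussian integration over half-planes gives $\|s\|,\|s_i\|=O(\delta)$. Pointwise,
$$
\big||q|-|p|\big|\le2s+|h|. \tag{D.1}
$$

*Step 1: The remainder contracts.* Assume $\|h\|\le\delta$. Let $\Omega_i$ and $\Omega_i'$ be the discs about $\lambda_i$ of radii $D/2-D^{-1/2}$ and $D/2+D^{-1/2}$. Denote their unions by $\Omega$ and $\Omega'$. The norm of $e_i$ outside $\Omega_i'$ is $o(\delta)$. We examine $|q|\operatorname{phase}(p)-p_\alpha$ on three regions.

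- Outside $\Omega'$, its norm is $o(\delta)$.
- On $\mathcal A=\Omega'\setminus\Omega$, it is bounded by $2s+2|h|$. This set lies in $n$ thin annuli, so Schur's test gives $\|P1_{\mathcal A}\|^2=O(D^{-1/2})$. The projection of this part is $o(\delta)$.
- On $\Omega_i$, both $s$ and $|h|$ are $o(|e_i|)$. With $\chi=\operatorname{phase}(\tilde e_i)$, the function equals $\frac12(h-\chi^2\bar h)+O(s)+o(|h|)$. The last two terms have norm $o(\delta)$ there.

Now $h=\sum(|c_k|-1)\tilde e_k+h^\perp$. On $\Omega_i$, the term $k=i$ cancels in $h-\chi^2\bar h$, and the other atoms are negligible.

The function $1_{\Omega_i}\chi^2\overline{h^\perp}$ is orthogonal to $\mathcal F$. Indeed, for $p'\in\mathcal F$, the product $\bar\chi^2h^\perp p'$ is the radial weight $|e_i|^2$ times an entire function that vanishes at $\lambda_i$. Its integral over the disc is therefore zero. For the same reason, $\int_{\Omega_i}h^\perp\bar e_i=0$. We conclude that
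$$
\mathcal Tp=p_\alpha+\tfrac12P(1_\Omega h^\perp)+o(\delta),\qquad\langle P(1_\Omega h^\perp),e_i\rangle=o(\delta).
$$
The new remainder thus satisfies $\|h^+\|\le\frac12\|h\|+o(\delta)$, uniformly. If $\eta\to0$ slowly enough, then $\|h\|\le\eta\delta$ implies $\|h^+\|<\eta\delta$.

*Step 2: The motion of the phases.* Let $\|h\|\le\eta\delta$. Since $\|\mathcal Tp-p\|=O(\delta)$, the estimate on the Gram matrix gives $\alpha_i^+-\alpha_i=(1+o(1))Q_i+o(\delta^2)$, where
$$
Q_i=\operatorname{Im}\langle\mathcal Tp-p,\tilde e_i\rangle=\int(|q|-|p|)\operatorname{Im}\big(\operatorname{phase}(p)\,\overline{\tilde e_i}\big).
$$
The second factor has modulus at most $s_i+|h|$. Where $e_i$ is the largest atom, this follows from $\operatorname{Im}(\operatorname{phase}(p)\bar p)=0$. Elsewhere it follows from $|e_i|\le s_i$.

For a neighbor $k=i\pm1$, use the coordinates
$$
w=\frac{\lambda_i+\lambda_k}2+\Big(\frac\xi D+jy\Big)\frac{\lambda_k-\lambda_i}D .
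$$
The area element is $d\xi\,dy/D$. We have $e_k/e_i=e^{\xi+j\phi}$ with $\phi=Dy+\text{const}$, and
$$
|e_i||e_k|=e^{-D^2/4-\xi^2/D^2-y^2}.
$$
Outside the two rectangles $|\xi|,|y|\le R$, the norm of $s_i$ is at most $(Ce^{-R/2}+o(1))\delta$. By (D.1), that region contributes at most $(Ce^{-R/2}+o(1))\delta^2$ to $|Q_i|$.

On either rectangle, divide all functions by $e^{-D^2/8}$. Since $\|h\|=o(\delta)$, the remainder $h$ then tends to zero in $L^2(d\xi\,dy)$. So do the atoms other than $e_i$ and $e_k$. The sum $\tilde e_i+\tilde e_k$ is small only on a set of small measure, uniformly in $D$ and in the phases. We may therefore replace $p$ and $q$ by their two-atom parts, at a cost of $o(\delta^2)$.

With $\beta=\alpha_k-\alpha_i$, the integrand becomes
$$
|e_i||e_k|\,\big(M(\phi+\beta)-M(\phi)\big)M'(\phi+\beta).
$$
The angle $\phi$ equidistributes as $D\to\infty$. Letting $R\to\infty$ afterwards, we obtain, uniformly,
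$$
\alpha_i^+-\alpha_i=\delta^2\big(\tau(\beta_i)-\tau(\beta_{i-1})+o(1)\big). \tag{D.2}
$$

*Step 3: The twist persists.* Let $p\in\mathcal O_\pm$ and $V=\sum(\beta_i\mp2\pi/n)^2$. Equation (D.2) preserves $\sum\beta_i$. Summation by parts gives
$$
V^+=V-2\delta^2\sum_i(\beta_{i+1}-\beta_i)\big(\tau(\beta_{i+1})-\tau(\beta_i)\big)+o(\delta^2).
$$
Here $|\beta_i|\le3\pi/n$, so $\tau'\ge c$ on the relevant interval. The $\beta_i$ have mean $\pm2\pi/n$, and the Poincaré inequality on the cycle yields
$$
V^+\le(1-c\delta^2)V+o(\delta^2)<\pi^2/n^2
$$
for large $D$. The sum $\sum\beta_i$ is locally constant, so $\mathcal Tp$ lies in the interior of $\mathcal O_\pm$. ∎

### E. Proof of Lemma VI.3

Put $\gamma[n]=L\sum_mg[mL-n]^2$. The pseudo-inverse is given by
$$
\gamma[n]y[n]=\frac LN\sum_{m,k}|X[m,k]|\,U[m,k]\,g[mL-n]e^{2\pi jkn/N}.
$$
Apply $\mathcal B$. The periodization in (V.1) extends the sum to all $m\in\mathbb Z$, and Poisson summation in $n$ extends it to all $k\in\mathbb Z$. This gives the exact identity
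$$
\mathcal B(\gamma\odot y)=\frac LN\sum_{\lambda\in\Lambda}|\mathcal Bx(\lambda)|\,U(\lambda)\,e_\lambda. \tag{E.1}
$$

Poisson summation also expresses $\gamma-1$ as a sum, over $(d,l)\in\mathbb Z^2\setminus\{0\}$, of modulations $e^{2\pi jln/L}$ with coefficients of modulus
$$
\exp\Big(-\frac\pi2\Big(\frac{d^2N^2}{\sigma^2}+\frac{l^2\sigma^2}{L^2}\Big)\Big).
$$
Such a modulation translates $|\mathcal By|$ by $\sqrt\pi|l|\sigma/L$. It therefore increases $\|\mathcal By\|_*$ by a factor of at most $e^{|l|\sigma/L}$. Hence $\|\mathcal B(\gamma\odot y)-\mathcal By\|_*=o(\|\mathcal By\|_*)$ as $\sigma_0\to\infty$.

By (VI.2) and Schur's test, replacing $|\mathcal Bx|$ by $|q|$ in (E.1) costs $O(\varepsilon')$ in $\mathcal F_*$. Let $\tilde U$ be the extension of $U$ that is constant on lattice cells. The cells have measure $L/N$ and diameter $O(1/\sigma_0)$, and $|q|$ has Gaussian decay. So, uniformly in $U$,
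$$
\big\|\mathcal By-P(|q|\tilde U)\big\|_*\to0\qquad\text{as }\varepsilon'\to0,\ \sigma_0\to\infty. \tag{E.2}
$$

The sets $\mathcal T\mathcal K_\pm$ and $\mathcal S\setminus\operatorname{int}\mathcal O_\pm$ are compact and disjoint. Let $3a>0$ be a lower bound for their distance in $\mathcal F_*$, for both signs.

Consider any sequence of instances with $\varepsilon,\varepsilon'\to0$ and $R,\sigma_0\to\infty$. Along a subsequence, $p$ converges locally uniformly to some $p_\infty\in\mathcal K_\pm$. Then $\tilde U\to\operatorname{phase}(p_\infty)$ almost everywhere, and $\mathcal By\to\mathcal Tp_\infty$ by (E.2). Hence $\operatorname{dist}_*(\mathcal By,\mathcal T\mathcal K_\pm)\le a$ whenever $\varepsilon$, $\varepsilon'$, $1/R$ and $1/\sigma_0$ are small enough.

Fix such an $\varepsilon\le a$. Decrease $\varepsilon'$ and increase $\sigma_0$ until the error in (E.2) is at most $\varepsilon/2$. The point $P(|q|\tilde U)\in\mathcal S$ is then within $2a$ of $\mathcal T\mathcal K_\pm$, so it belongs to $\mathcal K_\pm$. It is also within $\varepsilon/2$ of $\mathcal By$, as required. ∎
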